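# Polynomial-size parametric minimum flows realize every integral convex function whose pieces can be searched by small branching programs

Claude

*Autonomous unpublished manuscript*

**Abstract**

The value of a minimum flow whose lower bounds are linear in one parameter is a convex piecewise linear function. This article proves a converse with a polynomial size bound. Let $v$ be a nonnegative convex piecewise linear function whose slopes, intercepts and domain endpoints are $B$-bit integers. Suppose that its list of pieces can be searched, both by parameter value and by slope, by branching programs of size $P$. Then $v$ is exactly the minimum flow value function of a network with $(BP)^{O(1)}$ arcs. The function may have exponentially many breakpoints, and no regularity of their spacing is assumed. Conversely, a small network for $v$ yields small Boolean circuits for both searches. As an application, computing the number of breakpoints of a parametric minimum flow is #P-hard.

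**Key Words:** Network flow, parametric minimum flow problem, value function, branching program.

**2020 Mathematics Subject Classification:** Primary 90B10; Secondary 90C31, 90C35, 68Q06.

## 1 Introduction

Hamacher and Foulds [11] studied augmenting paths for flows with parametric capacities. Ciurea and Parpalea [7] developed a decreasing paths algorithm for the parametric minimum flow problem and expressed its running time through the number of breakpoints of the value function. In the monotone networks of Gallo, Grigoriadis and Tarjan [9] the optimal cuts are nested, so this function is simple. In general it can have exponentially many breakpoints, as shown by particular networks of Carstensen [6] and Mulmuley [15]; see the survey [16].

The question considered here is *which* functions small networks can produce. Theorem 2 shows that flows impose no restriction on shape beyond convexity. Every nonnegative integral convex function whose pieces can be searched by parameter and by slope in logarithmic space is produced exactly by a network of polynomial size. Theorem 3 shows that a computational hypothesis is necessary. The gap between the two theorems is the gap between branching programs and circuits, and it is not closed here.

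The closest earlier work concerns general linear programs. Regular polygons [3] and the integer parabola [5] have logarithmic-size formulations, while some integer polygons need large ones [8]. Recent articles represent optimization problems by a *difference* of two linear programs [4], [19]. Here a single network is used, without subtraction or side constraints. I know of no earlier result of this kind for networks.

Several ingredients are borrowed:

- the reduction of polynomials to cuts [17];
- the simulation of computations by flows [10];
- separate variables for complementary values [12];
- shifted grids [13];
- the treatment of a computation as a small perturbation, in the spirit of [14].

Section 2 contains the terminology. Section 3 states the results and reduces the problem to integer breakpoints. Section 4 builds the network, and Section 5 gives an example.

## 2 Terminology and preliminaries

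### The minimum flow problem

A parametric network has a source $s$, a sink $t$, constant upper bounds $u(i,j)$, and lower bounds $\ell(i,j;\lambda)$ that are affine in $\lambda\in[0,\Lambda]$, with $0\le\ell\le u$. A feasible flow respects the bounds and is conserved at all nodes other than $s,t$. Its value is the net outflow of $s$. The *value function* $v(\lambda)$ is the least value of a feasible flow. An $s-t$ cut $[S,T]$ has capacity $\ell(S,T;\lambda)-u(T,S)$.

**Theorem 1** (Min-Flow Max-Cut Theorem [1], [7]). *If a feasible flow exists, the minimum flow value equals the maximum capacity of an $s-t$ cut.*

### Energies

An *energy* is a polynomial $E$ in 0–1 variables whose constant and linear coefficients are affine in $\lambda$ and whose other coefficients are nonpositive constants. Its *size* is the number of its terms plus the number of occurrences of variables.

**Lemma 1.** *If $E_1,\dots,E_r$ are energies of total size $m$, then $\max_j(-\min E_j)$ is the value function of a network with $O(m)$ arcs.*

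*Proof.* Consider one energy. Create a node $i$ for each variable and each nonlinear monomial, $n$ nodes in all. Let $w_i$ be its coefficient in $-E$, and let $w_0$ be the constant term of $-E$. Choose $W>0$ bounding all $|w_i|$ on $[0,\Lambda]$, and $U\ge2(n+1)W$. Use the following arcs:

- $(s,i)$ and $(i,t)$, with lower bounds $W$ and $W+w_i$;
- $(s,t)$, with lower bound $W+w_0$;
- an arc with lower bound $0$ from each variable to each nonlinear monomial containing it;
- $(t,s)$, with lower bound $0$ and upper bound $(n+1)W$.

All other upper bounds are $U$. A cut has capacity $w_0+\sum_{i\in S-s}w_i$, minus $U$ for each arc from a variable in $T$ to a monomial in $S$. Monomials have nonnegative weights, so the maximum capacity is $-\min E$.

Sending $2W$ along every path $s,i,t$ and $U-2nW$ along $(s,t)$ is feasible and has value $U$. By Theorem 1, the feasible values form an interval that starts at $-\min E$ and contains $U$. Now join the $r$ networks in series, with a common $U$. □

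### Branching programs

A *branching program* is an acyclic graph with a start node, an accepting sink and a rejecting sink. Each other node reads one input symbol and has one successor for each of its values. The size is the number of nodes. For several output bits, the sizes of their programs are added.

The following facts are standard [2]. A logarithmic-space computation on inputs of length $n$, with any part of the input fixed, converts in polynomial time into branching programs of size $n^{O(1)}$. Logarithmic-space functions are closed under a bounded number of compositions. They include addition, multiplication, comparison, division by small numbers and the evaluation of a given branching program.

## 3 Value functions of the parametric minimum flow problem

**Definition 1.** A *$B$-bit convex function* is a function
$$v(\lambda)=\max_{0\le j\le K}(k_j\lambda-a_j)\ge 0,\qquad\lambda\in[0,\Lambda],$$
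where $\Lambda>0$, $k_0<\dots<k_K$ and $a_0,\dots,a_K$ are integers of absolute value less than $2^{B-1}$, and each *piece* $(k_j,a_j)$ is optimal on an interval of positive length.

The breakpoints have denominators less than $2^B$. Hence they are at least $4^{-B}$ from each other and from $0$ and $\Lambda$.

**Definition 2.** The *search by parameter* receives a multiple $\lambda\in[0,\Lambda]$ of $4^{-B-1}$ and returns a piece optimal at $\lambda$. The *search by slope* receives an integer $y$ with $|y|\le2^B$. It returns the piece of largest slope at most $y$ and the piece of smallest slope at least $y$, when they exist.

**Theorem 2** (Realization Theorem). *If both searches for a $B$-bit convex function $v$ have branching programs of size at most $P$, then $v$ is the value function of a parametric network with $(BP)^{O(1)}$ arcs and rational data. The network can be constructed from the programs in polynomial time.*

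**Theorem 3.** *If a $B$-bit convex function is the value function of a network with $m$ arcs and arbitrary real data, then both searches have Boolean circuits of size $(Bm)^{O(1)}$.*

*Proof.* Fix a maximum cut at each multiple $\lambda\in[0,\Lambda]$ of $4^{-B-1}$, and regard the $3m$ data as unknowns. At each such $\lambda$ require that:

- $0\le\ell\le u$ and Hoffman's feasibility inequalities [1] hold;
- every cut has capacity at most $v(\lambda)$, with equality for the fixed cut.

This linear system is solvable and its coefficients have $O(B)$ bits. It therefore has a solution of length $(Bm)^{O(1)}$ [18, Chapter 10]. With this solution built in, a polynomial minimum flow algorithm evaluates $v$ on the grid.

Every piece contains at least four grid points, and three consecutive grid values are collinear only if they belong to one piece. This gives the search by parameter. Binary search then gives the search by slope. □

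### Reduction to integer breakpoints

Write $x_+=\max(x,0)$. For a nondecreasing integer sequence $\beta(0),\beta(1),\dots$ put
$$w(\lambda)=\sum_y(\lambda-\beta(y))_+,\qquad a(y)=\sum_{y'<y}\beta(y'),\qquad n(z)=|\{y:\beta(y)<z\}|.\tag{1}$$

**Lemma 2.** *Let $\varepsilon=2^{-4B-3}$. The function $v$ of Theorem 2 is the maximum of at most $4B^2$ functions of the form (affine function) $+\ \varepsilon w(\lambda/\varepsilon)$. For each of them, $\beta$ has fewer than $2^B$ terms, all in $[0,\Lambda/\varepsilon]$, and $a,n$ are computable in logarithmic space from the programs.*

*Proof.* Prescribe values for two bit positions. Call a piece $j$ *kept* if $k_j-k_0$ has these values and the neighbouring pieces do not. Kept pieces are never adjacent, and each piece is kept under some prescription.

Fix a prescription and let $\delta=4^{-B}/8$. Put $a'_j=a_j$ for kept pieces and $a'_j=a_j+\delta$ for the others. Split $a'_j-a'_{j-1}$ into $k_j-k_{j-1}$ multiples of $\varepsilon$, as equal as possible and in nondecreasing order. They are within $\delta+\varepsilon$ of the $j$th breakpoint. Together they therefore form a nondecreasing sequence $\varepsilon\beta$ in $[0,\Lambda]$.

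Let $a'(y)$, for $k_0\le y\le k_K$, be the partial sums of this sequence starting from $a'_0$. Let $\bar a$ be the linear interpolation of the points $(k_j,a_j)$. For an integer $y$ strictly between consecutive slopes, at least one of the two endpoints was raised, so
$$a'(y)\ge\bar a(y)+\delta2^{-B}-\varepsilon2^B=\bar a(y).$$
Consequently $\max_y(y\lambda-a'(y))=k_0\lambda-a_0'+\varepsilon w(\lambda/\varepsilon)$ is at most $v$, and it is at least every kept piece.

The search by slope gives $a$. For $n(z)$, find the piece at the grid point nearest to $\varepsilon z$, together with its neighbours. Only the terms coming from its two breakpoints need to be compared with $z$. □

## 4 A network for a prescribed value function

Fix one function $w$ from Lemma 2, and write $\Lambda$ for $\Lambda/\varepsilon$. Each linear piece of $w$ is a sum over an initial segment of the sequence $\beta$. Such a segment can be formed by adding and subtracting nested intervals.

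One variable per interval would be too many, so variables called *slots* are reused. An *event* asserts that $\lambda$ lies in a certain cell, and adjusts the costs of the slots accordingly. It must be backed by two *sensors*, which cost more than the event can earn if the assertion is false. In the last step the exponentially many events are replaced by branching programs.

### Cells and intervals

Put $h=5B+4$, $R=9h^3$ and $H=R+1$. Let $D$ be the power of two in $[4h,8h)$, and put $C=10DHh$. Let $M$ be the least power of $D$ with $M\ge64C^2D^2$. All these numbers are polynomial in $B$. Write
$$\sigma_q=M^q,\qquad\theta(q,i)=\sigma_qD^{i-1}/16.$$
Pad $\beta$ to length $M^h$ with copies of $\Lambda$. This does not change $w$ on $[0,\Lambda]$.

The construction depends on two integer shifts, $1\le\tau\le D-3$ and $0\le g<R$.

**The parameter axis.** The *root* is the half-open interval of length $D^h$ starting at $-\tau(1+D+\dots+D^{h-1})$. It contains $[0,\Lambda]$. Divide it repeatedly into $D$ equal *blocks*, down to length one. A block $I=[I^-,I^+)$ of length $D^i$ has *level* $i$. Its *digit* is its position, from $0$ to $D-1$, in its parent.

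The root is a *cell*. A child of a cell is a cell unless its digit is $0$ or $D-1$. Let $I^\circ$ be $I$ without its first and last child, with $I^\circ=I$ at level zero.

**The slope axis.** Divide $\Omega=[0,M^h]$ repeatedly into $M$ equal parts. The part $J=[j\sigma_q,(j+1)\sigma_q]$ is a *$q$-interval*, of *generation* $q$. For $q\ge1$ its children are $J[1],\dots,J[M]$. It is a *marker of level $i$* if $q<h$, $1\le i<h$ and $j\equiv g+i\pmod R$. A marker has only one level.

Summing over the integers $y$ with $[y,y+1]\subseteq J$, define
$$e^+(J)=\sum(\beta(y)-\lambda)_+,\qquad e^-(J)=\sum(\lambda-\beta(y))_+,\qquad e(J)=e^+(J)-e^-(J).$$
Let $\bar\beta(J)$ be the mean of these $\beta(y)$. Then $e(J)=|J|(\bar\beta(J)-\lambda)$ and $w=e^-(\Omega)$.

**Spans and sensors.** Let $I$ be a cell other than the root, with $I^\circ=[l,r)$. Its *span* is $[n(l),n(r)]$. It contains $[y,y+1]$ exactly when $\beta(y)\in I^\circ$. Its *$q$-core* consists of the points of the span at distance at least $H\sigma_q$ from both ends. The $q$-core of the root is $\Omega$. Spans and cores are monotone under inclusion of cells.

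Suppose that $I$ has level $1\le i<h$ and a nonempty $q$-core, where $q\ge1$. The *left* and *right sensors* of $(q,I)$ are the leftmost and rightmost $q$-intervals in the span that are markers of level $i$. Since $H=R+1$, they exist and lie to the left and to the right of the core.

**Lists.** For $1\le q\le h$, the *$q$-list* of a cell $I$ contains the following $q$-intervals, for every child cell $I_1$ of $I$ and each end $b$ of the span of $I_1$:

1. those within distance $2H\sigma_q$ of $b$;
2. those within distance $\sigma_q$ of an end of the span of a cell $I'\subseteq I_1$, provided that this span comes within distance $H\sigma_q$ of $b$.

A cell is a *home* of $J$ if it lists $J$ and none of its proper ancestors does.

**Lemma 3.**

*(a) A list has at most $10DH$ members and is computable in logarithmic space.*

*(b) A listed $q$-interval has a unique home and lies in its $q$-core.*

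*(c) The parent of a listed interval $J\ne\Omega$ is listed, and its home contains the home of $J$.*

*(d) The parent of a sensor of $(q,I)$ is listed, and its home contains $I$.*

*Proof.* (a) If the span of $I'$ lies entirely within $H\sigma_q$ of $b$, rule 2 adds nothing to rule 1. Otherwise this span contains the unit interval $[y,y+1]$ of the span of $I_1$ at distance exactly $H\sigma_q$ from $b$. Then $I'$ is one of at most $h$ cells containing $\beta(y)$. So each $b$ contributes at most $4H+2+8h\le5H$ intervals, and they can be enumerated using $a$ and $n$.

(b) Let $I$ be a home of $J$ other than the root. Then $J$ is within $2H\sigma_q$ of the span of $I$. If $J$ were not contained in the core, it would be within $2H\sigma_q$ of an end of that span, and the parent of $I$ would list it. Thus every home contains $\beta(y)$ for $[y,y+1]\subseteq J$. Two homes are therefore nested, and hence equal.

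(c) Both rules are preserved on passing to the parent interval.

(d) Apply rule 1 to the parent of $I$. □

A *module* is a listed interval that is not contained in any marker. The interval $\Omega$ is a module, and so is the parent of any other module. The *colour* $\chi(J)$ of a module consists of the level of its home and its rank in the list of that home. There are at most $C$ colours.

An *event* is a pair $(q,I)$ that has sensors and for which the parents of both sensors are modules. Its generation is $q$ and its level is that of $I$. Both lie between $1$ and $h-1$.

### Slots and rewards

For each $1\le q<h$, each pair of colours $\chi,\chi'$ and each sign, introduce a *group* $(q,\chi,\chi',\pm)$ of $M$ variables, called *slots*. Their initial costs are
$$\sigma_{q-1}(\mathrm{root}^+-\lambda)\ \text{ for sign }+,\qquad\sigma_{q-1}(\lambda-\mathrm{root}^-)\ \text{ for sign }-.$$
A module $J$ of generation $q<h$ with parent $\hat J$ uses the groups $(q,\chi(J),\chi(\hat J),\pm)$. Their $c$th slots are denoted by $x^\pm(J[c])$. Many intervals share one slot.

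The module $\Omega$ has two groups of its own, of generation $h$, in which $x^\pm(\Omega[c])$ has cost $\pm e(\Omega[c])$.

A *reward* is a nonnegative multiple of a monomial, to be subtracted from the energy. It is *received* by one slot, which is a factor of the monomial. For $1\le q<h$, the pair $(q+1,I)$ has two kinds of rewards.

**Position rewards.** Suppose that $I$ has a parent $\hat I$. Consider each group $(q,\chi,\chi',\pm)$ for which the level in $\chi'$ is at most the level of $I$. Every slot $x$ of this group receives
$$\sigma_{q-1}(\hat I^+-I^+)\,x\ \text{ for sign }+,\qquad\sigma_{q-1}(I^--\hat I^-)\,x\ \text{ for sign }-.$$

**Transfer rewards.** Take a module $\hat J$ of generation $q+1$ with home $I$, and a colour $\chi$. Let $J^1,J^2,\dots$ be the children of $\hat J$ that are modules of colour $\chi$, from right to left. They use the same groups. Their homes are distinct cells of one level. For $p\ge2$, let $X^p$ be the right sensor of $(q,\text{home of }J^p)$. It lies between $J^p$ and $J^{p-1}$, so it is a child of $\hat J$. The slot $x^+(J^p[c])$ receives
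$$\sigma_{q-1}\big(\bar\beta(J^{p-1}[c])-\bar\beta(J^p[c])\big)\;x^+(J^p[c])\;x^-(J^p)\;x^-(X^p).\tag{2}$$
For $p=1$, replace $\bar\beta(J^0[c])$ by $I^+$ and omit the last factor.

For sign $-$ use the mirror image: order the modules from left to right, use left sensors and $I^-$, exchange the signs of the slots, and negate the difference.

Let $R_{q,I}(x)$ be the sum of the rewards of $(q,I)$, with $R_{1,I}=0$. All coefficients are integers. If $I$ has level $i<h$, each slot receives at most $2\sigma_{q-1}D^{i+1}$ from $(q+1,I)$. There are at most $2C^2M$ receiving slots, so the total is at most $4C^2\sigma_qD^{i+1}\le\theta(q+1,i)$. Thus every event $(q,I)$ of level $i$ satisfies
$$0\le R_{q,I}(x)\le\theta(q,i).\tag{3}$$

For a set $\mathcal Y$ of events put
$$E_0(x)=e(\Omega)+\sum_{\text{slots }x'}(\text{initial cost of }x')\,x'-\sum_qR_{q,\mathrm{root}}(x),$$
$$E(x,\mathcal Y)=E_0(x)-\sum_{(q,I)\in\mathcal Y}R_{q,I}(x).$$
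An event is *backed* by $x$ if $x^+(\text{left sensor})=x^-(\text{right sensor})=1$.

### Attaining the prescribed value

**Lemma 4.** *For each integer $1\le z\le\Lambda$ there are shifts $\tau,g$ and an assignment $x$ with the following properties. Let $\mathcal Y$ consist of the pairs $(q,I)$ such that $q\ge1$, $I$ is a cell of level $1,\dots,h-1$ containing $z$, and $n(z)$ lies in its $q$-core.*

*(a) Every member of $\mathcal Y$ is an event backed by $x$.*

*(b) If $I'$ is the home of the parent of a sensor of $(q,I)\in\mathcal Y$, then $I'$ is the root or $(q+1,I')\in\mathcal Y$.*

*(c) $E(x,\mathcal Y)\le-2w(\lambda)$ for $\lambda\in[z-1,z]$.*

*Proof.* Each digit of a block containing $z$ is the corresponding base-$D$ digit of $z$, plus $\tau$, plus a carry of $0$ or $1$, modulo $D$. The leading digit lies in $[1,D-2]$. Each of the other $h-1$ digits can equal $0$ or $D-1$ for at most three values of $\tau$. So we can choose $\tau$ such that all blocks $I_0\subset\dots\subset I_h$ containing $z$ are cells.

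Put $k=n(z)$. This point lies in the span of every $I_i$ with $i<h$, and is the left end of the span of $I_0$. For $q\ge1$, call a $q$-interval *needed* if it is within $\sigma_q$ of an end of one of these spans. The parent of a needed interval is needed. There are at most $8h^2$ needed intervals, and each is a marker for fewer than $h$ values of $g$. Choose $g$ so that none is a marker.

Let $J$ be a $q$-interval that is needed because of $I_i$. Let $i_0$ be the largest level for which $k$ is outside the $q$-core of $I_{i_0}$, so $0\le i_0<h$. If $i\ge i_0$, then $I_{i+1}$ lists $J$ by rule 1. If $i<i_0$, then $I_{i_0+1}$ lists $J$ by rule 2. Hence $J$ is a module whose home contains $z$ and has $k$ in its $q$-core. In particular, distinct needed intervals use distinct groups.

Since $H\le M$, the parents of the sensors of members of $\mathcal Y$ are needed. So these members are events, and (b) holds.

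For every child $X$ of a needed interval, set:

- $x^+(X)=1$ if $X$ is needed or lies to the left of $k$;
- $x^-(X)=1$ if $X$ is needed or lies to the right of $k$.

Set all remaining slots to zero. This gives (a).

Let $J\ne\Omega$ be needed, and let $I$ be the home of its parent. The position rewards lower the cost of $x^+(J[c])$ to $\sigma_{q-1}(I^+-\lambda)$. Write $J=J^p$ as in (2). The intervals $J^1,\dots,J^{p-1}$ and $X^2,\dots,X^p$ lie to the right of $k$, and $x^-(J)=1$. So the first $p$ transfer rewards apply, and they telescope. The resulting cost is at most $e(J[c])$. Symmetrically, $x^-(J[c])$ costs at most $-e(J[c])$.

These two bounds cancel for a needed child. The other children partition $\Omega$, and each lies on one side of $k$. Therefore
$$E(x,\mathcal Y)\le e(\Omega)+e([0,k])-e([k,M^h])=2e([0,k])=-2w(\lambda).\qquad\square$$

### No assignment does better

Fix $\lambda\in[0,\Lambda]$. A cell is *correct* if it contains $\lambda$, and *wrong* otherwise. An event is correct if its cell is, and a module is correct if its home is. An event is *eligible* if the parents of both its sensors are correct.

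The parent of a correct module is correct. Two correct modules of the same generation and colour coincide. Consequently:

$(*)$ A slot equals $x^\pm(X)$ for at most one child $X$ of a correct module.

**Lemma 5.** *If all events in $\mathcal Y$ are eligible and backed by $x$, then*
$$E(x,\mathcal Y)-\sum_{(q,I)\in\mathcal Y\text{ wrong}}\theta(q,\operatorname{level}I)\ \ge\ -2w(\lambda).\tag{4}$$

*Proof.* Choose such a pair $(x,\mathcal Y)$ minimizing the left side. A reward is *active* if it belongs to the root or to an event in $\mathcal Y$, and all its variables other than the receiving slot equal one. The *cost* of a slot is its initial cost minus the coefficients of its active rewards. Thus $E$ equals $e(\Omega)$ plus the costs of the slots that are on.The following statements are proved by downward induction on $q$. Both are immediate for $q=h$.

- $(A_q)$ All events of generation $q$ in $\mathcal Y$ are correct.
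- $(B_q)$ For a correct module $J$ of generation $q$, the slot $x^\pm(J[c])$ costs at least $\pm e(J[c])$.

Assume them for $q+1$. The argument is written for one sign; the other is its mirror image.

*Owners.* Consider a group $(q,\chi,\chi',+)$. By $(A_{q+1})$, its active transfer rewards come from a single sequence $J^1,J^2,\dots$. Its *owner* is the $J^p$ with the largest active index, if there is one. Let $I'$ be the block containing $\lambda$ at the level specified by $\chi'$. Both kinds of rewards are nonnegative and telescope, so the $c$th slot satisfies
$$\text{cost}\ \ge\ \begin{cases}e(J[c])&\text{if the owner is }J,\\ \sigma_{q-1}(I'^+-\lambda)&\text{if there is no owner.}\end{cases}\tag{5}$$

*Bad slots.* Fix a level $1\le i<h$. Call a slot $x^-(X)=1$ *bad* if the parent of $X$ is a correct module and $X$ is the right sensor of a pair $(q,I)$, where $I$ has level $i$ and lies to the left of $\lambda$. Define bad slots of sign $+$ symmetrically. The values of $\beta$ on $X$ lie in $I^\circ$. So by $(B_{q+1})$ a bad slot costs at least $\sigma_qD^{i-1}=16\theta$, where $\theta=\theta(q,i)$.

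Suppose there are $b\ge1$ bad slots. Each wrong event of generation $q$ and level $i$ in $\mathcal Y$ has its own bad slot, by eligibility and $(*)$. Hence $\mathcal Y$ has at most $b+1$ events of this generation and level. Make two changes.

First, delete these events. Also delete each event of generation $q-1$ having a sensor whose parent has its home at level $i$. By eligibility and Lemma 3(d), the cells of the latter events lie in the single block of level $i$ containing $\lambda$. By (3), the left side of (4) increases by at most
$$2(b+1)\theta+2h\theta/M\le6b\theta.$$
After this change, no event needs a slot from a group of generation $q$ whose first colour has level $i$. Nor does such a slot occur in an active reward received by another slot.

Second, switch off the bad slots. For each group that received an active reward (2) with a bad last factor, also switch off all its slots and the slot of its owner occurring in (2). The first colour of such a group has level $i$.

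For sign $+$, the owner $J$ lies to the left of the bad sensor, so $e(J[c])\le0$ for all $c$. By $(B_{q+1})$ and (5), the removed slots of the group and $x^-(J)$ together cost at least
$$-e(J)+\sum_ce(J[c])=0.$$

By $(*)$, an owner's slot serves only in the rewards of the group it owns; it backs no event, since a module is not a marker. A bad slot serves only events and groups of level $i$, since a marker has only one level. So all remaining events are still backed, and no remaining slot loses a reward. The second change therefore saves at least $16b\theta$, contradicting minimality.

Thus there are no bad slots at any level, which proves $(A_q)$. It also proves:

$(**)$ If a correct module $J$ uses a group of sign $+$, the owner of that group does not lie to the left of $J$.

Indeed, such an owner would be some $J^p$ with $p\ge2$ in the sequence containing $J$. Its home would lie to the left of $\lambda$, and $x^-(X^p)$ would be bad.

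Now (5) gives $(B_q)$. If there is an owner, use $(**)$ and the monotonicity of $\beta$. If there is none, $I'$ is the home of the parent of $J$, so $I'^+$ bounds $\beta$ on $J$. The induction is complete.

*Summation.* Attach each owned group below the slot of its owner. By $(*)$, at most one group is attached below a slot. Regard $\Omega$ as the owner of its own two groups.

I claim that the slots that are on in a group of sign $\pm$, together with everything below them, cost at least $-e^\mp(J)$ if the owner is $J$, and at least $0$ if there is no owner. Use upward induction on the generation, and consider the $c$th slot of a group of sign $+$.

If nothing is attached below it, its cost is at least $-e^-(J[c])$, or $0$ respectively.

Otherwise it is $x^+(J^*[c])$ for a correct module $J^*$, and what lies below it costs at least $-e^+(J^*[c])$. If the owner is $J$, then $(**)$ gives $e^+(J[c])\ge e^+(J^*[c])$, so the sum is at least $-e^-(J[c])$. If there is no owner, (5) gives a cost of at least $e^+(J^*[c])$, so the sum is nonnegative. Summing over $c$ proves the claim.

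No event in $\mathcal Y$ is wrong. So the left side of (4) is at least $e(\Omega)-e^-(\Omega)-e^+(\Omega)=-2w(\lambda)$. □

### Replacing the events by programs

Let $\Gamma=M^\mu=D^\nu$, with $\mu\ge1$ to be chosen.

**Controllers and names.** Let $(q,I)$ be an event of level $i$. Its *controller* is the smallest non-root cell containing $I$ that has level at least $i+\nu$ and whose $(q+\mu)$-core contains the span of $I$. If there is none, the controller is the root.

Given $q$, $i$ and the controller, there are at most $12DH\Gamma$ possibilities for $I$.

- If the controller has level at most $i+\nu$, specify $I$ among its at most $\Gamma$ descendants of level $i$.
- Otherwise, let $I_1$ be the child of the controller containing $I$. It fails the core condition, so the span of $I$ comes within $H\Gamma\sigma_q$ of an end of the span of $I_1$. The span of $I$ has length at least $2\sigma_q$, so it contains a $q$-interval within $(H\Gamma+1)\sigma_q$ of that end. Specify the digit of $I_1$, the end, and the offset of this interval. Any value of $\beta$ on the interval identifies $I$.

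Preferring the left end and the leftmost interval makes the specification unique. Call it the *name* of the event.

**Variables.** For $1\le q,i<h$ and $0\le d<D$, introduce a *rail* $\rho(q,i,d)$. For each $q$, $i$, possible controller level $j$ and name, introduce a variable $\eta$. Given a block of level $j$ as controller, $\eta$ stands for the event with that name, if there is one.

An event $(q,I)$ *requires* the two slots that back it. For each home $I'$ of a parent of its sensors, it also requires the rails
$$\rho(q+1,\operatorname{level}I'',\operatorname{digit}I'')\quad\text{for all non-root cells }I''\supseteq I'.$$
The intended contribution of its variable $\eta$ is
$$\eta\Big(-R_{q,I}(x)-\theta(q,i)\,\rho(q,i,\operatorname{digit}I)+2\theta(q,i)\sum_{\xi\text{ required}}(1-\xi)\Big).\tag{6}$$
The intended contribution is zero if $\eta$ stands for no event.

Expand the reward coefficients in binary. Then (6) is a sum of terms $c\varphi\eta$ and $-c\varphi\pi$, where:

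- $0<c\le2\theta(q,i)$ is fixed;
- $\pi$ is a fixed product of $\eta$ with at most three slots or one rail;
- $\varphi$ is a Boolean function of the digits of the controller and its ancestors.

The number of these terms is polynomial in $B$.

Each $\varphi$ is computable in logarithmic space from the given programs. Spans come from $n$, and values and sums of $\beta$ come from $a$. Lists come from Lemma 3(a). A home is found by testing the cells containing one value of $\beta$. Markers, colours, sensors, controllers, names and the sequences in (2) then need only arithmetic and loops of length $B^{O(1)}$, nested to bounded depth.

Hence some $Z=(BP\log\Gamma)^{O(1)}$ bounds both the number of terms for one $\eta$ and the size of a program for each $\varphi$. Choose $\Gamma=(BP)^{O(1)}$ so that
$$\Gamma\ge192DHZ^2.\tag{7}$$

**Simulating a program.** A program for a variable $\eta$ of generation $q$ reads its digits from the rails of generation $q+\mu$. If the controller is the root, there is nothing to read.

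Give each inner node $\omega$ a new variable $p_\omega$. Put $p=0$ at the accepting sink and $p=1$ at the rejecting sink. If $\omega$ reads the digit at level $i(\omega)$ and has successors $\omega(d)$, define
$$\Pi_\varphi(\xi)=\xi(1-p_{\rm start})+\sum_\omega p_\omega\Big(1-\sum_d\rho(q+\mu,i(\omega),d)\,p_{\omega(d)}\Big).$$
Suppose that exactly one rail is on at each level that the program reads. Then all summands are nonnegative. Following the computation path shows that $\min_p\Pi_\varphi(\xi)=\varphi\xi$.

Replace $c\varphi\eta$ by $c\Pi_\varphi(\eta)$. Replace $-c\varphi\pi$ by $c(\Pi_{1-\varphi}(\xi)-\xi\pi)$, with a new variable $\xi$. These replacements have three properties.

1. If the rails read specify a block, the minimum over the new variables is the intended term.
2. If $\eta=0$, the value zero is attainable whatever the rails are.
3. Inside $\Pi$, switching a rail on does not increase the value. Switching one off increases it by at most $cZ$.

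Define
$$F_{\tau,g}=E_0(x)+\sum_{q,i,d}\theta(q,i)\,\rho(q,i,d)+(\text{all replacements}).$$
Its nonlinear coefficients are nonpositive constants. So it is an energy, of size $(BP)^{O(1)}$.

**Theorem 4.** *For every $\lambda\in[0,\Lambda]$, $\ \min_{\tau,g}\min F_{\tau,g}=-2w(\lambda)$.*

*Proof. Upper bound.* Let $\lambda\in[z-1,z]$ and apply Lemma 4. For each $(q,I)\in\mathcal Y$, switch on its variable $\eta$ and the rail $\rho(q,\operatorname{level}I,\operatorname{digit}I)$. Leave all other event variables and rails off.

The controller of such an event contains $z$ and has $n(z)$ in its $(q+\mu)$-core. The same holds for its ancestors, so the rails specify the controller. All requirements are met, by Lemma 4(a) and (b). The costs of the rails cancel the middle terms of (6). By properties 1 and 2, the value $E(x,\mathcal Y)\le-2w(\lambda)$ is attained.

*Lower bound.* Take any shifts and any assignment. Call $\rho(q,i,d)$ *wrong* if $d$ is not the digit of the block of level $i$ containing $\lambda$. Proceed in three steps.

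First, inside all the polynomials $\Pi$, and only there, give the rails the values describing $\lambda$. By property 3, only wrong rails that were on can cause an increase. A rail of generation $q+\mu$ and level $j$ is read only for variables with controller level $j'\le j$ and event level $i\le j'-\nu$. By (7), the increase due to it is at most
$$\sum_{j'\le j}\ \sum_{i\le j'-\nu}12DH\Gamma\cdot Z^2\cdot2\theta(q,i)\le96DHZ^2\,\theta(q,j)\le\tfrac12\theta(q+\mu,j).$$
This is half of its cost. By property 1, each $\eta$ now contributes at least (6), with the block containing $\lambda$ as controller. Continue with these contributions. No event is represented twice.

Second, switch off every $\eta$ with a violated requirement. By (3), its contribution was nonnegative.

Third, switch off every remaining ineligible event $(q,I)$. Each loses at most $2\theta(q,\operatorname{level}I)$. The parent of one of its sensors has a wrong home. Let $I''$ be the largest wrong cell containing that home, and let $j$ be its level. The required rail $\rho(q+1,j,\operatorname{digit}I'')$ is on and wrong. It determines $I''$, since the parent of $I''$ contains $\lambda$. Charge the loss to this rail. Since $I\subseteq I''$, its total charge is at most
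$$2h\,\theta(q,j)\le\tfrac12\theta(q+1,j),$$
which is the other half of its cost.

The wrong rails have paid for all increases. The remaining events form a set $\mathcal Y$ of eligible, backed events. At most one of each generation and level is correct, and the cost of its rail pays for its middle term in (6). Each wrong event has a middle term of at least $-\theta(q,i)$. So the original value of $F_{\tau,g}$ is at least the left side of (4), and Lemma 5 applies. □

### Proof of the Realization Theorem

By Theorem 4, $w=\max_{\tau,g}\big(-\min\tfrac12F_{\tau,g}\big)$. Energies remain energies under positive scaling, rescaling of $\lambda$ and addition of affine functions. By Lemma 2, the function $v$ therefore has the form $\max_j(-\min E_j)$ for at most $4B^2DR$ energies of size $(BP)^{O(1)}$.

Lemma 1 gives the network. All coefficients are rational numbers of polynomial length, and every step of the construction takes polynomial time. This proves Theorem 2. □

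## 5 Example

Let $\phi$ be a formula in conjunctive normal form on $r$ variables, viewed as a 0–1 function of $j\in\{0,\dots,2^r-1\}$. On $[0,3\cdot2^r+1]$ define
$$v_\phi(\lambda)=\sum_j\Big[(\lambda-3j-2+\phi(j))_++(\lambda-3j-2-\phi(j))_+\Big].$$
An assignment $j$ contributes the single breakpoint $3j+2$ if it falsifies $\phi$. It contributes the two breakpoints $3j+1$ and $3j+3$ if it satisfies $\phi$. The pieces are
$$2j\lambda-(3j^2+j)\quad(0\le j\le2^r),\qquad(2j+1)\lambda-(3j^2+4j+1)\quad(\phi(j)=1).$$
Both searches need only arithmetic and a bounded number of evaluations of $\phi$. Theorem 2 thus constructs, in polynomial time, a network with value function $v_\phi$. Its number of breakpoints is $2^r+|\phi^{-1}(1)|$. Moreover, $v_\phi$ equals the function of the constant false formula exactly when $\phi$ is unsatisfiable.

**Corollary 1.** *Computing the number of breakpoints of the value function of a parametric minimum flow problem is #P-hard. Deciding whether two parametric networks have the same value function is coNP-hard.*
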